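\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Convergence Proof for an Inexact Newton-CG Algorithm for the Smallest Enclosing Ball Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the inexact Newton-CG algorithm of Liu, Diao, Ye, and Liu for the smallest enclosing ball (SEB) of $m$ balls in $\mathbb{R}^n$. The algorithm smooths the objective by log-exponential aggregation and discards the terms of small weight when it forms derivatives. We give a short, self-contained proof of its global convergence theorem. The inexact gradient is the exact gradient of a convex function that lies above the objective at the current point and, up to the smoothing error, below it at the solution. One tangent inequality therefore turns the stopping test into an explicit bound on the distance to the optimal center. No accumulation points or earlier convergence theorems are needed. We also prove that the algorithm is well defined, under a weaker condition on the truncation than the original one.

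\medskip
\noindent\textbf{Keywords:} smallest enclosing ball, log-exponential aggregation, inexact Newton-CG algorithm, error bound, global convergence.
\end{abstract}

\section{Introduction}\label{intro}

Let $B_1,\ldots,B_m$ be Euclidean balls in $\mathbb{R}^n$ with centers $c_i$ and radii $r_i\ge 0$. The smallest ball centered at $x$ that contains all of them has radius
\[
f(x)=\max_{1\le i\le m}\left\{\|x-c_i\|+r_i\right\},
\]
and the smallest enclosing ball (SEB) problem is
\begin{equation}\label{seb}
\min_{x\in\mathbb{R}^n} f(x).
\end{equation}
Being continuous and coercive, $f$ has a minimizer $x^*$, and we write $R=f(x^*)$. The minimizer is unique \cite{ZTS}, as Lemma \ref{errorbound} below shows again.

The problem occurs in facility location, clustering, and kernel learning, and has been approached in several ways. Combinatorial algorithms \cite{FG} solve it exactly and work well in low dimension. Farthest-point iterations \cite{BC} give approximate centers, and Goodwin and Lewis \cite{GL} recently found an elementary analysis of such an iteration in geodesic spaces. The problem can also be solved as a second order cone program \cite{ZTS,LY}.

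Smoothing methods form another class. Zhou, Toh, and Sun \cite{ZTS} replaced $f$ by its log-exponential aggregation function and showed that the minimizers of the smoothed problems converge to $x^*$. An, Giles, Nam, and Rector \cite{AGNR} extended this approach to smallest intersecting balls. For general minimax problems, Xiao and Yu \cite{XY} reduced the cost of aggregation by dropping small terms. Liu, Diao, Ye, and Liu \cite{LDYL} combined a truncation of this kind with the Newton-CG method for \eqref{seb}. Their main theorem \cite[Theorem 4.3]{LDYL} states that the resulting algorithm converges to $x^*$ from any starting point.

Our goal is a simpler proof of that theorem. The original proof, the only one we know of, treats the truncated gradient as a perturbation of the full one. It uses descent to bound the iterates, extracts an accumulation point, and shows by an error estimate that the full gradients tend to zero. It then appeals to \cite[Lemma 2, Theorem 3]{ZTS} to identify the accumulation point with $x^*$.

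Our main contribution is to remove all four of these steps. We freeze the set of retained terms, so that the truncated gradient is the exact gradient of a convex function, and evaluate the tangent plane of that function at $x^*$. If the smoothing parameter is $\mu$ and the truncated gradient at $x$ has norm at most $\epsilon<1$, we obtain
\[
\sqrt{R^2+\|x-x^*\|^2}\ \le\ f(x)\ \le\ \frac{R+\mu(1+\ln m)}{1-\epsilon}.
\]
Convergence follows at once, regardless of the truncation tolerance and of how $x$ was found. It remains to check that the algorithm reaches its stopping test. We do so by a single Armijo estimate, which replaces Lemmas 3.2, 3.3, 4.1, and 4.2 of \cite{LDYL}. It involves the square root of a condition number where the original involves the square. The only result we quote is the textbook description of the CG iterates.

Several ingredients are known. The closest argument is \cite[Proposition 3.9]{AGNR}, which compares function values at \emph{exact} minimizers of the \emph{untruncated} smoothing. That the truncated function exceeds $f$ at the current point is noted in \cite[(19)]{LDYL}, but is not used in the convergence proof there. The left inequality above comes from the classical strong convexity of $f^2$; see \cite{BC,GL,LY} for related uses. In the Armijo estimate we keep the sufficient decrease scheme of \cite{LDYL} and rederive its gradient error bound. Comparing a CG iterate with a steepest descent step is a standard device from trust region methods \cite{NW}.

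Section \ref{review} collects the facts we need about the aggregation function. Section \ref{algorithm} proves the error bound and states the algorithm. Section \ref{convergence} contains the convergence theorem, and Section \ref{conclusion} concludes.

\section{Review of the Aggregation Function}\label{review}

For $\mu\in(0,1]$ and a nonempty set $S\subseteq\{1,\ldots,m\}$, put
\[
g_i=\sqrt{\|x-c_i\|^2+\mu^2},\qquad f_i(x;\mu)=g_i+r_i,\qquad
F_S(x;\mu)=\mu\ln\sum_{i\in S}e^{f_i(x;\mu)/\mu}.
\]
The log-exponential aggregation function, written $f(x;\mu)$ in \cite{LDYL}, is $F=F_{\{1,\ldots,m\}}$. Derivatives are taken in $x$ with $S$ fixed. Thus
\begin{equation}\label{gradient}
\nabla F_S(x;\mu)=\sum_{i\in S}w_iu_i,\qquad\text{where}\quad
u_i=\frac{x-c_i}{g_i},\quad
w_i=\frac{e^{f_i(x;\mu)/\mu}}{\sum_{l\in S}e^{f_l(x;\mu)/\mu}}.
\end{equation}
This is a convex combination of vectors of norm less than one. For $S=\{1,\ldots,m\}$ we denote the weights by $\lambda_i$. The next lemma is standard up to constants (cf.\ \cite{ZTS,AGNR,LDYL}), and we include its proof.

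\begin{lemma}\label{basic}
For every nonempty $S$ and every $x\in\mathbb{R}^n$, the following hold.
\begin{enumerate}
\item[(i)] $F_S(x;\mu)$ is nondecreasing in $\mu$, and $\max_{i\in S}f_i(x;\mu)\le F_S(x;\mu)\le f(x)+\mu(1+\ln m)$.
\item[(ii)] $\mu^2F(x;\mu)^{-3}I\preceq\nabla^2F_S(x;\mu)\preceq\mu^{-1}I$. In particular, $F_S(\cdot\,;\mu)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $e^{F_S(x;\mu)}$ is the $\ell_{1/\mu}$ norm of the vector $(e^{f_i(x;\mu)})_{i\in S}$, whose entries increase with $\mu$ and are at most $e^{f(x)+\mu}$. The $\ell_p$ norm is nonincreasing in $p$ and lies between the largest entry and $m^{1/p}$ times that entry.

(ii) With $v=\nabla F_S(x;\mu)$, differentiating \eqref{gradient} gives
\[
\nabla^2F_S(x;\mu)=\sum_{i\in S}\frac{w_i}{g_i}\left(I-u_iu_i^T\right)+\frac1\mu\Big(\sum_{i\in S}w_iu_iu_i^T-vv^T\Big).
\]
The last bracket is a covariance matrix, hence positive semidefinite. Also $I-u_iu_i^T\succeq(\mu/g_i)^2I$ and $\mu\le g_i\le F(x;\mu)$. The lower bound follows. Replacing each factor $1/g_i$ by $1/\mu$ gives the upper bound $(I-vv^T)/\mu\preceq I/\mu$.
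\end{proof}

\section{The Inexact Newton-CG Algorithm}\label{algorithm}

\subsection{The truncation criterion and an error bound}

Given $\mu\in(0,1]$ and a tolerance $\epsilon_3\in[0,1]$, the criterion of \cite{LDYL} retains at $x$ the indices
\begin{equation}\label{set}
S=\left\{\,i:\ \lambda_i\ge\frac{\mu\epsilon_3}{10m}\right\}.
\end{equation}
The largest $\lambda_i$ is at least $1/m$, so \emph{$S$ contains an index that maximizes $f_i(x;\mu)$}. The inexact gradient and Hessian of \cite[(17), (18)]{LDYL} are, for this $S$,
\[
\nabla\tilde f(x;\mu)=\nabla F_S(x;\mu),\qquad \nabla^2\tilde f(x;\mu)=\nabla^2F_S(x;\mu).
\]
The following bound is the main step of the paper.

\begin{lemma}\label{errorbound}
If $x\in\mathbb{R}^n$ satisfies $\|\nabla\tilde f(x;\mu)\|\le\epsilon<1$, then
\begin{equation}\label{bound}
\sqrt{R^2+\|x-x^*\|^2}\ \le\ f(x)\ \le\ \frac{R+\mu(1+\ln m)}{1-\epsilon}.
\end{equation}
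The first inequality holds for all $x\in\mathbb{R}^n$.
\end{lemma}

\begin{proof}
Let $\delta=\|x-x^*\|$. The function
\[
h(y)=f(y)^2-\|y-x^*\|^2=\max_i\Big\{\big(\|y-c_i\|^2-\|y-x^*\|^2\big)+2r_i\|y-c_i\|+r_i^2\Big\}
\]
is convex, because the difference in parentheses is affine in $y$. Since $f\ge R$, for $0<t\le1$ we have
\[
R^2-t^2\delta^2\le h\big(x^*+t(x-x^*)\big)\le(1-t)R^2+t\,h(x).
\]
Hence $h(x)\ge R^2-t\delta^2$, and $t\to0$ gives the first inequality. In particular, $\delta\le f(x)$.

Now fix the set $S$ chosen by \eqref{set} at $x$. It contains a maximizing index, so Lemma \ref{basic}(i) and the tangent inequality for the convex function $F_S(\cdot\,;\mu)$ at $x$ give
\[
f(x)\ \le\ F_S(x;\mu)\ \le\ F_S(x^*;\mu)+\epsilon\delta\ \le\ R+\mu(1+\ln m)+\epsilon f(x).
\]
This is the second inequality.
\end{proof}

\subsection{Statement of the algorithm}

Algorithm \ref{alg} is Algorithm 2 of \cite{LDYL} with outer tolerance $\epsilon_1=0$, so that the outer loop never stops. We write $\gamma$ for the Armijo constant called $c_1$ there.

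\begin{algorithm}[ht]
\caption{Inexact Newton-CG algorithm \cite{LDYL}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\gamma,\beta\in(0,1)$, $x_{0,0}\in\mathbb{R}^n$, and sequences $\mu_k\in(0,1]$, $\epsilon_2(\mu_k)>0$, $\epsilon_3(\mu_k)\in[0,1]$.
\FOR{$k=0,1,2,\ldots$}
\STATE Set $j=0$, and use $\mu_k$ and $\epsilon_3(\mu_k)$ in \eqref{set}.
\WHILE{$\|\nabla\tilde f(x_{k,j};\mu_k)\|>\epsilon_2(\mu_k)$}
\STATE Put $x=x_{k,j}$, $v=\nabla\tilde f(x;\mu_k)$, and $H=\nabla^2\tilde f(x;\mu_k)$.
\STATE Run CG on $Hd=-v$ from $d=0$ until $\|Hd+v\|\le\min\{1/2,\sqrt{\|v\|}\}\,\|v\|$.
\STATE Find the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ with $F(x+\alpha d;\mu_k)\le F(x;\mu_k)+\gamma\alpha\,v^Td$.
\STATE Set $x_{k,j+1}=x+\alpha d$ and increase $j$ by one.
\ENDWHILE
\STATE Set $j_k=j$ and $x_{k+1,0}=x_{k,j_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the following description of CG \cite[Theorems 5.1--5.3]{NW}. Let $H$ be symmetric positive definite, and start CG for $Hd=-v$ at zero. Then it reaches the exact solution in at most $n$ steps, and its $l$th iterate minimizes
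\[
\varphi(p)=v^Tp+\tfrac12\,p^THp
\]
over $\operatorname{span}\{v,Hv,\ldots,H^{l-1}v\}$. In Algorithm \ref{alg}, $H$ is positive definite by Lemma \ref{basic}(ii), and $d=0$ fails the residual test. So the direction $d$ exists and \emph{minimizes $\varphi$ over a subspace containing $v$}. We need nothing else about it.

\section{Convergence Analysis}\label{convergence}

We first state the condition on the parameters. Let $C=F(x_{0,0};\mu_0)$ and $\Omega(\mu)=\{x:F(x;\mu)\le C\}$. As in \cite{LDYL}, let $0<\sigma_{\min}(\mu)\le\sigma_{\max}(\mu)$ be any numbers such that
\[
\sigma_{\min}(\mu)I\preceq\nabla^2F_S(x;\mu)\preceq\sigma_{\max}(\mu)I
\qquad\text{for all }x\in\Omega(\mu)\text{ and all }S\ne\emptyset .
\]
For $\mu\le\mu_0$, Lemma \ref{basic}(ii) shows that $\mu^2/C^3$ and $1/\mu$ are one such pair. Put $\kappa_k=\sigma_{\max}(\mu_k)/\sigma_{\min}(\mu_k)$. The hypothesis \cite[(44), (45)]{LDYL} of the original theorem is
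\begin{equation}\label{original}
\mu_k\,\epsilon_3(\mu_k)<\frac{5(1-\gamma)\,\epsilon_2(\mu_k)}{6\kappa_k^2}.
\end{equation}
Since $\kappa_k\ge1$, it implies the condition we shall use,
\begin{equation}\label{condition}
\mu_k\,\epsilon_3(\mu_k)\le\frac{(1-\gamma)\,\epsilon_2(\mu_k)}{\sqrt{\kappa_k}}.
\end{equation}
Its only role is to make the algorithm well defined.

\begin{lemma}\label{termination}
If $\{\mu_k\}$ is nonincreasing and \eqref{condition} holds for all $k$, then every line search and every inner loop of Algorithm \ref{alg} ends after finitely many steps.
\end{lemma}

\begin{proof}
Fix $k$ and suppress it, together with the argument $\mu=\mu_k$. Consider a step from a point $x\in\Omega(\mu)$ with $\|v\|>\epsilon_2$, and put $q=-v^Td$. The function $t\mapsto\varphi(td)$ is minimal at $t=1$, so $q=d^THd$. Moreover,
\[
-q/2=\varphi(d)\le\varphi(-v/\sigma_{\max})\le-\|v\|^2/(2\sigma_{\max}).
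\]
Therefore
\begin{equation}\label{cg}
\sigma_{\min}\|d\|^2\le q,\qquad \epsilon_2^2\le\sigma_{\max}\,q,\qquad\text{and so}\quad \epsilon_2\|d\|\le\sqrt\kappa\,q .
\end{equation}
On $S$ the weights $\lambda_i$ are proportional to the $w_i$, whence $\sum_{i\in S}\lambda_i(u_i-v)=0$. By $\|u_i-v\|\le2$, \eqref{set}, and \eqref{condition},
\begin{equation}\label{graderror}
\|\nabla F(x)-v\|=\Big\|\sum_{i\notin S}\lambda_i(u_i-v)\Big\|\le\frac{\mu\epsilon_3}{5}\le\frac{(1-\gamma)\epsilon_2}{5\sqrt\kappa}.
\end{equation}
Let $0<t\le\tau:=(1-\gamma)\mu\sigma_{\min}$. Since $\nabla^2F\preceq I/\mu$ on all of $\mathbb{R}^n$, Taylor's theorem, \eqref{cg}, and \eqref{graderror} give
\begin{align*}
F(x+td)-F(x)&\le-tq+t\,\|\nabla F(x)-v\|\,\|d\|+\frac{t^2\|d\|^2}{2\mu}\\
&\le-tq\Big(1-\frac{1-\gamma}{5}-\frac{1-\gamma}{2}\Big)\le-\gamma tq .
\end{align*}
Hence the line search ends with $\alpha\ge\min\{1,\beta\tau\}$. By \eqref{cg}, the step lowers $F$ by at least the constant $\gamma\min\{1,\beta\tau\}\,\epsilon_2^2/\sigma_{\max}>0$. As $F>0$, an inner loop that starts in $\Omega(\mu_k)$ stays there and ends. Finally, $x_{0,0}\in\Omega(\mu_0)$, and $\Omega(\mu_k)\subseteq\Omega(\mu_{k+1})$ by Lemma \ref{basic}(i). Induction on $k$ completes the proof.
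\end{proof}

We can now prove the global convergence theorem.

\begin{theorem}\label{main}
Let $\mu_k\to0$ and $\epsilon_2(\mu_k)\to0$. Then every sequence $\{x_{k,j_k}\}$ with
\begin{equation}\label{test}
\|\nabla\tilde f(x_{k,j_k};\mu_k)\|\le\epsilon_2(\mu_k)\qquad\text{for all }k
\end{equation}
converges to the unique solution $x^*$ of \eqref{seb}, whatever the tolerances $\epsilon_3(\mu_k)\in[0,1]$. If, in addition, $\{\mu_k\}$ is nonincreasing and \eqref{original}, or merely \eqref{condition}, holds for all $k$, then Algorithm \ref{alg} generates such a sequence.
\end{theorem}

\begin{proof}
As soon as $\epsilon_2(\mu_k)<1$, Lemma \ref{errorbound} gives
\begin{equation}\label{rate}
\|x_{k,j_k}-x^*\|^2\le\left(\frac{R+\mu_k(1+\ln m)}{1-\epsilon_2(\mu_k)}\right)^2-R^2,
\end{equation}
and the right-hand side tends to zero. The last assertion is Lemma \ref{termination}.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 4.3]{LDYL}. Two conventions in that comparison deserve comment.

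First, \cite{LDYL} leaves it implicit that $\mu_k$ decreases to zero. The proof there uses both the decrease and the limit. The limit cannot be omitted, because for fixed $\mu>0$ the minimizer of $F(\cdot\,;\mu)$ differs from $x^*$ in general.

Second, the pseudocode in \cite{LDYL} prints the inner stopping test after the step, while \cite[Lemma 4.1]{LDYL} treats only steps from points that fail the test. We have accordingly put the test first. The convergence assertion uses only \eqref{test}, so it holds for either order. Also, if an untested step from $x_{k,0}$ is completed, it does not increase $F$, and the proof of Lemma \ref{termination} applies from $x_{k,1}$ on.

\section{Conclusions}\label{conclusion}

We derived the global convergence of the inexact Newton-CG algorithm of \cite{LDYL} from a tangent inequality for the truncated aggregation function. The stopping test alone controls the accuracy of the output, and the condition on the truncation serves only to guarantee that the test is reached. The proof also yields the explicit estimate \eqref{rate}, by which $\|x_{k,j_k}-x^*\|^2=O(\mu_k+\epsilon_2(\mu_k))$. This estimate does not involve $\epsilon_3$. It therefore applies to every completed inner loop under the fixed tolerance $\epsilon_3=10^{-2}$ used in the experiments of \cite{LDYL}, whether or not \eqref{original} holds.

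\end{document}
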